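# When Does Experience Replay Implement Regularized Policy Iteration?

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized policy iteration acts on the average of all past action-value functions. Lazić, Yin, Abbasi-Yadkori and Szepesvári (2021) proposed to obtain this average by fitting one function to a replay buffer of Monte Carlo returns. We show that this algorithm can have linear regret. It fails on a fixed MDP that satisfies all assumptions of their $O(\sqrt T)$ bound for linear features, with unlimited memory, exact optimization and arbitrarily small step sizes. Its policies become nearly the worst possible and stay that way.

We then show that the buffer does determine the average. For any symmetric convex function class with coverage, a balanced estimator has an error equal to the noisy learning rate for the whole buffer plus the *noiseless* learning rate for one phase. For two-layer ReLU networks and $K$ phases of $m$ samples this is $\tilde O((Km)^{-1/4}+m^{-1/2})$, and we prove that both terms are necessary. Under a further stability condition, policy iteration with this single estimate has regret $\tilde O(\varepsilon T+\sqrt{N(\varepsilon)T})$, where $N$ is the metric entropy of the class.

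## 1 Introduction

Politex (Abbasi-Yadkori et al., 2019) learns in an average-reward Markov decision process (MDP) by playing a softmax of the sum of all previous Q-function estimates. Lazić et al. (2021) observed that estimation errors can cancel in this sum. For linear features they averaged the weights fitted in each phase and obtained $O(\sqrt T)$ regret.

Averaging weights does not average neural networks. For nonlinear classes they therefore proposed to minimize the squared error of one function over the returns of all phases. We call this *pooled replay*. They presented the loss as a heuristic, found that it performs well, and interpreted experience replay as an approximate form of mirror descent.

This leaves two questions. Does pooled replay inherit the guarantee of Politex? And can any single function fitted to the buffer benefit from error cancellation when the class is nonlinear?

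The answer to the first question is no (Theorem 1). A policy determines both where data are collected and what returns are observed there, so the phase index confounds the pooled regression. One might expect this bias to be transient, since it disappears when the policies settle down. We show that it can itself prevent them from settling. In our example, variation among the policies in the buffer creates a bias, and the bias makes the next policy differ from its predecessors. This continues forever, however small the step size.

The answer to the second question is yes. We reweight each phase so that it answers the same linear queries as a common reference sample. By duality, the remaining imbalance is at most the error of learning *without noise* from one phase, while the noise averages over the whole buffer (Theorem 2). The resulting rate is minimax optimal for two-layer networks, up to logarithms (Theorem 3). It yields a regret bound for general convex classes (Theorem 4). These positive results are statistical: we do not claim that the estimator is computationally efficient.

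## 2 Setting and Notation

The MDP has finite state and action sets $\mathcal X$ and $\mathcal A$, rewards $r\in[0,1]$ and transition kernel $P$. A policy $\pi$ has a state-action transition matrix $H_\pi$, stationary state and state-action distributions $\mu_\pi$ and $\nu_\pi$, and average reward $J_\pi$. Its action-value function is
$$Q_\pi=\sum_{t\ge0}H_\pi^t(r-J_\pi).$$
We write $Q(x,\pi)=\sum_a\pi(a|x)Q(x,a)$.

Let $\pi_*$ be an optimal policy that is greedy for its own action-value function $Q_*$, and let $J_*,\mu_*$ be its average reward and state distribution. Put $J_{\min}=\min_\pi J_\pi$. The learner follows one trajectory, and its regret is $\mathrm{Reg}_T=\sum_{t\le T}(J_*-r_t)$.

We use $\|f\|_\nu=\mathbb E_\nu|f|$ for the $L_1$ norm and $\mathrm{sp}(f)=\max f-\min f$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

The linear analysis of Lazić et al. (2021) uses three assumptions.

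**Assumption 1 (Uniform mixing).** For some $\gamma<1$ and every $\pi$, any two rows of $H_\pi$ are within total variation distance $\gamma$.

**Assumption 2 (Linear value functions).** For known features with $\|\phi\|_2\le C_\Phi$, every $Q_\pi$ equals $w_\pi^\top\phi$ for some $w_\pi$.

**Assumption 3 (Feature excitation).** For some $\sigma>0$ and every $\pi$, $M_\pi:=\mathbb E_{\nu_\pi}[\phi\phi^\top]\succeq\sigma^2I$.

## 3 Related Work

**Average-reward policy optimization.** Politex builds on the online MDP algorithm of Even-Dar et al. (2009). Wei et al. (2021) and Lazić et al. (2021) obtain $\sqrt T$ regret with linear features. Murthy et al. (2023) and Arda and Eryilmaz (2026) analyze policy iteration and mirror descent with a separate critic for each policy. He et al. (2024) treat general function classes by optimism, under completeness conditions. None of these analyses covers one critic fitted to the returns of many policies.

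**Replaying returns.** Related forms of data aggregation appear in Ross and Bagnell (2014), Brown et al. (2019) and Peng et al. (2019). Shilova et al. (2025) instead store finitely many Q-functions.

Greedy Monte Carlo policy iteration converges under uniform updates (Tsitsiklis, 2002) and can fail under nonuniform ones (Bertsekas and Tsitsiklis, 1996; Oliviers and Vinnicombe, 2026). Young and Sutton (2020) obtain convergence to the worst policy with misspecified features. These are the closest negative results. In ours the features are exact and always excited, and the policy is regularized and may change arbitrarily slowly. The mechanism is inspired by the cycles of fictitious play (Shapley, 1964).

**Balancing and minimum-distance estimation.** Pooled regression is known to weight heterogeneous groups unequally (Angrist, 1998). Weights that minimize the worst-case imbalance over a function class come from minimax linear estimation (Donoho, 1994; Hirshberg and Wager, 2021). Li and Jiang (2026) use such weights for off-policy evaluation. We combine them with the minimum-distance method of Yatracos (1985). Zhang et al. (2015) average undersmoothed kernel estimates for a related purpose, with identically distributed batches.

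## 4 Algorithm

Both methods we study follow the schema of Lazić et al. (2021). Its target in phase $k$ is $Q_k=\frac1k\sum_{i\le k}Q_{\pi_i}$.

> **Algorithm 1.** Let $\pi_1$ be uniform. For $k=1,\dots,K$:
> 1. Run $\pi_k$ for $\tau$ steps and add the data to the buffer.
> 2. Fit one function $\widehat Q_k$ to the buffer.
> 3. Set $\pi_{k+1}(a|x)\propto\exp(\eta k\widehat Q_k(x,a))$.

**Pooled replay.** Let $\widehat J_i$ be the mean reward observed in phase $i$. Each of the first $\tau-b$ times $t$ in that phase receives the label $R_t=\sum_{j=t}^{t+b}(r_j-\widehat J_i)$. The estimate $\widehat Q_k$ minimizes the squared error over all labels collected so far. With linear features, the population version of this fit is
$$w_k^{\rm pool}=\Big(\sum_{i\le k}M_{\pi_i}\Big)^{-1}\sum_{i\le k}M_{\pi_i}w_{\pi_i}.\tag{1}$$

**Balanced replay.** This method takes a function class $\mathcal F$, a coverage constant $C\ge1$ and a resolution $\varepsilon$. Split each phase into $m$ blocks of length $3b$. If $t$ is the $(b+1)$-st time of a block, record
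$$z=(x_t,a_t),\qquad R=\sum_{j=0}^{b-1}(r_{t+j}-r_{t+b+j}).$$
Denote the records of phase $i$ by $(z_{ij},R_{ij})_{j\le m}$, and the empirical distribution of their inputs by $\hat\nu_i$.

Let $\mathcal G\subseteq\mathcal F$ be a smallest $\varepsilon$-net in $\|\cdot\|_{\hat\nu_1}$, and let $\mathcal H=\{\mathrm{sign}(g-g'):g,g'\in\mathcal G\}$. For each $h\in\mathcal H$, choose weights
$$\omega_i^h\in\arg\min_{\omega\in[-4C,4C]^m}\ \max_{f\in\mathcal F}\Big|\mathbb E_{\hat\nu_1}[hf]-\frac1m\sum_j\omega_jf(z_{ij})\Big|.\tag{2}$$
These weights depend only on the inputs. The estimate is
$$\widehat Q_k\in\arg\min_{g\in\mathcal G}\ \max_{h\in\mathcal H}\Big|\mathbb E_{\hat\nu_1}[hg]-\frac1{km}\sum_{i\le k}\sum_{j\le m}\omega^h_{ij}R_{ij}\Big|.\tag{3}$$

## 5 Regret Analysis of Pooled Replay

**Theorem 1 (Linear regret).** For every $\eta_{\max}>0$ there are an ergodic two-action MDP, features satisfying Assumptions 1–3, and constants $c_0,C_0>0$ with the following property. Let $\eta\in(0,\eta_{\max}]$, $K\ge1$, $b\ge C_0$, $\tau\ge C_0b^2\log(2K/\delta)$ and $T=K\tau$. With probability at least $1-\delta$, pooled replay has $\mathrm{Reg}_T\ge c_0T$, and
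$$J_{\pi_k}\le J_{\min}+0.01\,(J_*-J_{\min})\qquad\text{whenever } C_0/\eta\le k\le K.$$

The MDP does not depend on $\eta$, $\tau$ or $T$. In particular, the theorem covers the step size $\eta\asymp K^{-1/2}$ prescribed for Politex. The proof uses only that the fitted weights are within a small constant of (1). It therefore also applies to subsampling or coresets that reproduce the full fit to this accuracy.

A counterexample cannot be a fixed point of the population dynamics. If $\pi_k\to\pi$, then Assumption 3 gives $w_k^{\rm pool}\to w_\pi$. The limit is then greedy for its own values, and hence optimal. We must keep the policies moving.

The first lemma shows that the bias of (1) can be prescribed. It can be the variance of past policies times any affine function of their mean.

**Lemma 1.** Let $u_1,\dots,u_n,\alpha\in\mathbb R^q$ satisfy $\Delta_d:=u_d^\top\alpha>0$ for all $d$. Let $I\subseteq[n]$ be nonempty, let $\ell:\mathbb R^n\to\mathbb R^q$ be affine, and let $\xi>0$. For every small enough $\beta>0$ there is an ergodic MDP with actions $\pm1$, distinguished states $x^{(1)},\dots,x^{(n)}$, and features satisfying Assumptions 1–3, such that the following hold. Write $p_d(\pi)=\pi(1|x^{(d)})-\pi(-1|x^{(d)})$.

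(a) $J_\pi-\frac12$ is a fixed positive multiple of $\sum_d\Delta_dp_d(\pi)$.

(b) For a linear map $w\mapsto\alpha(w)$, we have $w^\top\phi(x^{(d)},1)-w^\top\phi(x^{(d)},-1)=2\beta u_d^\top\alpha(w)$.

(c) For any policies $\pi_1,\dots,\pi_k$, put $p_i=p(\pi_i)$, $\bar p_k=\frac1k\sum_{i\le k}p_i$ and
$$W_k=\sum_{i\le k}\sum_{d\in I}(p_{i,d}-\bar p_{k,d})^2.$$
Then, for some $\kappa_k\in[1,2]$,
$$\Big\|\alpha(w_k^{\rm pool})-\alpha-\kappa_k\frac{W_k}{k}\,\ell(\bar p_k)\Big\|_2\le\xi.$$

The second lemma gives a choice of $\ell$ that sustains the variance. Let $u_1,u_2,u_3\in\mathbb R^2$ be the unit vectors at angles $-60^\circ,0^\circ,60^\circ$, and let $\mathsf R$ be rotation by $45^\circ$. Take $I=\{1,2,3,5\}$ and $a_0=10^{-4}$, and define
$$y_k=\frac13\sum_{d\le3}p_{k,d}u_d,\qquad S_k=\sum_{i\le k}\big(y_i+(1-p_{i,4})u_2\big).$$

**Lemma 2.** There are absolute constants $\xi\in(0,a_0/2]$ and $C_1\ge10$ with the following property. Let $\eta\in(0,1]$ and $p_1=0$, and suppose that
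$$\begin{aligned}
p_{k+1,d}&=\tanh\big(u_d^\top(z_k+\eta ke_k)\big)\quad(d\le3),\qquad z_k=\kappa_k\,\eta W_k\,\mathsf RS_k/k,\\
p_{k+1,4}&=\tanh\big(\eta k(1+e_k')\big),\qquad p_{k+1,5}=\tanh\big(\eta k(a_0+e_k'')\big),
\end{aligned}\tag{4}$$
where $\kappa_k\in[1,2]$ and $\|e_k\|_2,|e_k'|,|e_k''|\le\xi$. Then $W_k\ge k/4800$ for all $k\ge C_1/\eta$.

Decisions 1–3 place each new policy at an angle ahead of the buffer mean, so the mean never catches up. Decisions 4 and 5 start this motion from the uniform policy. The lemmas are proved in Appendices A and B.

*Proof of Theorem 1.* Take $q=5$ and $n=6$. Place $u_1,u_2,u_3$ in the first two coordinates, and let $u_4,u_5,u_6$ be the other three basis vectors. With $\xi$ from Lemma 2, apply Lemma 1 at accuracy $\xi/3$ to
$$\alpha=\big(\tfrac\xi3u_2;\ 1,\ a_0,\ 200\big),\qquad
\ell(p)=\Big(\mathsf R\big[\tfrac13\textstyle\sum_{d\le3}p_du_d+(1-p_4)u_2\big];\ 0,\ 0,\ -202\cdot4800\Big).$$
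Choose $\beta\le1/\eta_{\max}$ and put $\tilde\eta=\beta\eta\le1$.

By Appendix C, for large enough $C_0$ the following holds with probability $1-\delta$ in every phase. The fitted weights satisfy $\|\alpha(\widehat w_k)-\alpha(w_k^{\rm pool})\|_2\le\xi/3$, and $|\widehat J_k-J_{\pi_k}|$ is below any prescribed constant.

Part (b) of Lemma 1 gives $p_{k+1,d}=\tanh(\tilde\eta k\,u_d^\top\alpha(\widehat w_k))$. By part (c), the recursion (4) holds with step size $\tilde\eta$, where $e_k$ absorbs the planar part of $\alpha$. For $k\ge C_1/\tilde\eta$, Lemma 2 then gives
$$u_6^\top\alpha(\widehat w_k)\le200-202+\xi\le-1.$$
Thus $p_{k+1,6}\le-\tanh10$. Since $\sum_{d\le5}\Delta_d<1.01$, part (a) yields
$$\frac{J_{\pi_{k+1}}-J_{\min}}{J_*-J_{\min}}=\frac{\sum_d\Delta_d(1+p_{k+1,d})}{2\sum_d\Delta_d}\le\frac{1.01}{200}+\frac{1-\tanh10}{2}<0.01.$$

The early phases $k\le1/\tilde\eta$ have $p_{k,5}\le1/2$, so they too are suboptimal by a constant. For every $K$, the early and late phases together form a constant fraction of $[K]$. Hence $\sum_k(J_*-J_{\pi_k})\ge2c_0K$ for some $c_0>0$. Prescribing $|\widehat J_k-J_{\pi_k}|\le c_0$ completes the proof. ∎

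## 6 Estimating the Average Value Function

From now on, $\mathcal F$ is a compact convex class with $\mathcal F=-\mathcal F$, whose members are bounded by $B\ge1$. Let $N(\varepsilon)$ be the logarithm of its $\varepsilon$-covering number in $\|\cdot\|_\nu$, maximized over $\nu$.

We first isolate the statistical problem. In the *replay model*, a distribution $\nu_i$ and a function $f_i\in\mathcal F$ are chosen at the start of phase $i$, possibly depending on past data. Both are unknown to the learner. The learner receives $m$ conditionally i.i.d. pairs with
$$z\sim\nu_i,\qquad|R|\le B,\qquad|\mathbb E[R|z]-f_i(z)|\le\varepsilon_R.$$
We assume $\|f\|_{\nu_1}\le C\|f\|_{\nu_i}$ for all $f\in\mathcal F$. The target is $\bar f_k=\frac1k\sum_{i\le k}f_i$.

Let $\rho_m$ be a number with the following property. For every $\nu$, with probability at least $1-\delta/K$, the empirical distribution $\hat\nu$ of $m$ independent draws satisfies
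$$\|f\|_\nu\le2\|f\|_{\hat\nu}+\rho_m\quad\text{and}\quad\|f\|_{\hat\nu}\le2\|f\|_\nu+\rho_m\qquad\text{for all }f\in\mathcal F.\tag{5}$$
Under (5), two members of $\mathcal F$ that agree on the sample are within $2\rho_m$ of each other. In this sense $\rho_m$ is a noiseless learning rate.

Put $\Lambda=N(\varepsilon)+\log(2K/\delta)$. Two standard choices of $\rho_m$ are available.

- The relative deviation inequality of Haussler (1992), applied to $\{|f|:f\in\mathcal F\}$, bounds the failure probability of (5) by $4\exp(N(c\rho_m)-cm\rho_m/B)$. So we may take $\rho_m=c(\varepsilon+B\Lambda/m)$.
- If the Rademacher complexity of $\mathcal F$ is at most $\Gamma/\sqrt m$, we may take $\rho_m=c(\Gamma+B\sqrt{\log(2K/\delta)})/\sqrt m$ (Bartlett and Mendelson, 2002).

**Theorem 2 (Error of balanced replay).** In the replay model, with probability at least $1-2\delta$, for all $k\le K$,
$$\|\widehat Q_k-\bar f_k\|_{\nu_1}\le6\varepsilon+32CB\sqrt{\frac{\Lambda}{km}}+14C\rho_m+16C\varepsilon_R.$$

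*Proof.* With probability $1-\delta$, (5) holds in every phase. Then, for all $f\in\mathcal F$,
$$\|f\|_{\hat\nu_1}\le2C\|f\|_{\nu_i}+\rho_m\le4C\|f\|_{\hat\nu_i}+3C\rho_m.$$
Because $\mathcal F$ is symmetric, the absolute value in (2) can be dropped. The objective is then affine in each of $\omega$ and $f$. By the minimax theorem, its optimal value is
$$\max_{f\in\mathcal F}\big\{\mathbb E_{\hat\nu_1}[hf]-4C\|f\|_{\hat\nu_i}\big\}\le3C\rho_m.\tag{6}$$
This holds for all $h$ simultaneously, since $|h|\le1$.

Now reveal the inputs of each phase before its labels. The set $\mathcal H$ is fixed by the first inputs and has at most $e^{2N(\varepsilon)}$ elements. The terms $\omega^h_{ij}(R_{ij}-\mathbb E[R_{ij}|z_{ij}])$ are martingale differences, each with range at most $8CB$. The Azuma–Hoeffding inequality, a union bound and (6) give, outside a further event of probability $\delta$,
$$\Big|\frac1{km}\sum_{i,j}\omega_{ij}^hR_{ij}-\mathbb E_{\hat\nu_1}[h\bar f_k]\Big|\le s_k:=3C\rho_m+4C\varepsilon_R+8CB\sqrt{\frac\Lambda{km}}$$
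for all $h$ and $k$.

By convexity $\bar f_k\in\mathcal F$, so some $g\in\mathcal G$ has $\|g-\bar f_k\|_{\hat\nu_1}\le\varepsilon$. The objective in (3) is at most $s_k+\varepsilon$ at $g$, and hence also at $\widehat Q_k$. Taking $h=\mathrm{sign}(\widehat Q_k-g)$ gives $\|\widehat Q_k-g\|_{\hat\nu_1}\le2(s_k+\varepsilon)$. Therefore $\|\widehat Q_k-\bar f_k\|_{\hat\nu_1}\le2s_k+3\varepsilon$. Applying (5) to $(\widehat Q_k-\bar f_k)/2\in\mathcal F$ finishes the proof. ∎

**Two-layer networks.** Let $\mathcal F_D$ be the closure of the set of functions $z\mapsto\sum_lc_l\max(0,w_l^\top z)$ on $[-1,1]^D$, of any width, with $\sum_l|c_l|\|w_l\|_1\le1$. Its Rademacher and Gaussian complexities are at most $c\sqrt{\log(2D)/m}$ (Bartlett and Mendelson, 2002). Sudakov's inequality then gives $N(\varepsilon)\le c\log(2D)/\varepsilon^2$.

For constant $B,C$ and $\varepsilon_R=0$, Theorem 2 with $\varepsilon=(Km)^{-1/4}$ bounds the final error by
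$$\tilde O\big((Km)^{-1/4}+m^{-1/2}\big),$$
with only logarithmic dependence on $D$. The usual guarantee for fitting each phase separately and averaging the networks is $\tilde O(m^{-1/4})$. The next theorem, proved in Appendix D, shows that our rate cannot be improved.

**Theorem 3 (Lower bound).** Let $D>40Km^2$. For every estimator $\hat f$ there is an instance of the replay model for $\mathcal F_D$, with $B=1$, $C=3$ and $\varepsilon_R=0$, on which
$$\mathbb E\|\hat f-\bar f_K\|_{\nu_1}\ge c\big((Km)^{-1/4}+m^{-1/2}\big).$$

Thus, for networks, errors cancel across phases until $K\approx m$, and in the worst case no further.

## 7 Regret with General Value Functions

We replace Assumptions 2 and 3 by the following, with $C,L\ge1$.

**Assumption 4 (Realizability and coverage).** Every $Q_\pi$ lies in $\mathcal F$. For all $\pi,\pi'$ and $f\in\mathcal F$,
$$\mathbb E_{x\sim\mu_{\pi'}}\max_a|f(x,a)|\le C\|f\|_{\nu_\pi}.$$

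**Assumption 5 (Stability).** For every $\pi$, $\mathrm{sp}(Q_\pi-Q_*)\le L(J_*-J_\pi)$.

Both follow from Assumptions 1–3 when the features span the constants, as they do in Theorem 1. For nonlinear classes, coverage follows from bounded density ratios between the relevant laws of the network input. Stability follows from Assumption 1 and $P(\cdot|x,a)\le C\mu_\pi$. Appendix E verifies the linear case and the stability claim.

Lazić et al. (2021) need control of the estimated state values as well as of $\widehat Q_k$. Under stability, the error of $\widehat Q_k$ alone suffices.

**Lemma 3.** Let Assumptions 1 and 5 hold, and let $|Q_\pi|\le B$ for all $\pi$. Put $e_k(x)=\max_a|\widehat Q_k-Q_k|(x,a)$ and $\iota=2+\log K$. Run Algorithm 1 with $\eta=1/(2L\iota(B+E))$. If $k\,\mathbb E_{\mu_*}e_k\le E$ for all $k<K$, then
$$G:=\sum_{k\le K}(J_*-J_{\pi_k})\le cL\iota^2(B+E)\log|\mathcal A|.$$

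*Proof.* Let $g_k=J_*-J_{\pi_k}$. The Bellman equation for $\pi_k$ gives
$$g_k=\mathbb E_{\mu_*}[Q_{\pi_k}(x,\pi_*)-Q_{\pi_k}(x,\pi_k)].$$
Define $\pi_k^\circ\propto\exp(\eta kQ_k)$, which uses the exact values of phases $1,\dots,k$. By convexity, the increase of $\eta^{-1}\log\sum_a\exp(\eta kQ_k(x,a))$ in phase $k$ is at most $Q_{\pi_k}(x,\pi_k^\circ)$. Summing over $k$ gives
$$\sum_k\big[Q_{\pi_k}(x,\pi_*)-Q_{\pi_k}(x,\pi_k^\circ)\big]\le\eta^{-1}\log|\mathcal A|.$$

It remains to bound the cost of playing $\pi_k$ in place of $\pi_k^\circ$. In the first phase it is at most $2B$. In phase $k+1$, write $Q_{\pi_{k+1}}=Q_k+D_k$. Since $\pi_{k+1}$ is a softmax of $\eta k\widehat Q_k$,
$$Q_k(x,\pi_{k+1}^\circ)-Q_k(x,\pi_{k+1})\le2e_k(x)+\frac{\log|\mathcal A|}{\eta k}.$$

The logits of $\pi_{k+1}^\circ$ and $\pi_{k+1}$ differ by at most $\eta(B+ke_k(x))$ in each coordinate. This also bounds their total variation distance. Stability gives $\mathrm{sp}(D_k)\le L(g_{k+1}+G/k)$. So the contribution of $D_k$, averaged over $\mu_*$, is at most $\eta L(B+E)(g_{k+1}+G/k)$. Summing all terms,
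$$G\le2B+2E\iota+\frac{\iota\log|\mathcal A|}{\eta}+\eta L\iota(B+E)\,G.$$
The last coefficient equals $1/2$, and the claim follows. ∎

**Theorem 4 (Regret of balanced replay).** Let Assumptions 1, 4 and 5 hold, and let $\varepsilon>0$ and $T\ge2$. Set
$$\Lambda=N(\varepsilon)+\log\frac{2T}\delta,\qquad m=\lceil\sqrt{\Lambda T}\rceil,\qquad b=\Big\lceil\frac1{1-\gamma}\log\frac{T}{\delta(1-\gamma)}\Big\rceil.$$
With $\eta$ chosen as in the proof, Algorithm 1 with balanced replay satisfies, with probability at least $1-4\delta$,
$$\mathrm{Reg}_T\le cLC^2\log|\mathcal A|\,\log^2T\,\Big(\varepsilon T+b(B+b)\sqrt{\Lambda T}\Big).$$

*Proof.* We may assume $\tau=3bm\le T$, since otherwise the bound is trivial. Then $K=\lceil T/\tau\rceil$ satisfies $Km\le T$ and $K\Lambda/m\le1$.

Given all earlier blocks, each recorded input is within total variation $\gamma^b\le\delta/T$ of the stationary distribution. Its label is bounded by $b$ and has conditional mean within $2\gamma^b/(1-\gamma)\le2/T$ of $Q_{\pi_i}$. Coupling block by block, the records agree with those of a replay model except with probability $\delta$. In that model $f_i=Q_{\pi_i}$, $\varepsilon_R=2/T$, and $B+b$ takes the place of $B$.

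Apply Theorem 2 with the first choice of $\rho_m$, and then Assumption 4. For all $k\le K$,
$$k\,\mathbb E_{\mu_*}e_k\le cC^2\Big(K\varepsilon+(B+b)\Big[\sqrt{\tfrac{K\Lambda}m}+\tfrac{K\Lambda}m\Big]+\tfrac KT\Big)\le cC^2(K\varepsilon+B+b)=:E.$$
Choose $\eta$ as in Lemma 3 for this $E$. Then $\tau G$ satisfies the claimed bound.

Finally, within a phase, $J_\pi-r_t=(H_\pi Q_\pi-Q_\pi)(x_t,a_t)$. The sum of these terms is a martingale with increments at most $2B$, plus at most $2B$ per phase. With probability $1-\delta$ it is at most $cB(K+\sqrt{T\log(1/\delta)})$, and $K\le\sqrt T$. ∎

For a linear class of dimension $d$, the bound is $\tilde O(\sqrt{dT})$ at fixed $B,C,L,\gamma$. For two-layer networks it is $\tilde O(T^{3/4})$, which is $T$ times the minimax rate of i.i.d. regression. Keeping one network per phase and inserting the standard per-phase error into Lemma 3 gives only $\tilde O(T^{4/5})$.

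## 8 Discussion

Least squares on replayed returns does not implement mirror descent, even in the linear setting where weight averaging does. The failure comes from the loss, and neither more data per phase nor a smaller step size removes it. The buffer itself holds enough information to recover the average, and Theorems 2 and 3 determine how accurately for two-layer networks.

Theorem 1 concerns Monte Carlo targets and buffers that weight all phases equally. It does not address temporal-difference targets or short sliding windows. Its constants are large, so it does not predict how often the failure occurs in practice. Theorem 4 uses coverage in place of exploration, as the linear analysis does, and Theorem 3 is a lower bound for estimation only. The main open problem is whether the rate of Theorem 2 can be attained with polynomially many calls to a regression oracle.

## Appendix A: Proof of Lemma 1

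Write $\ell(p)=\ell_0+\sum_dp_d\ell_d$. Let $c_d=1/\Delta_d$ for $d\in I$ and $c_d=0$ otherwise, and put $Z=\sum_dc_d^2$. Let $\lambda>0$ be small. In this appendix, $O(\cdot)$ is uniform in $\lambda$, $k$ and the policies.

**Transitions.** Each state has a *context* $o\in[n]\times\{\mathsf A,\mathsf B,+,-\}$. Define a kernel $P_0$ on contexts that preserves the first coordinate and acts on the second as follows.

- From $\mathsf A$ or $\mathsf B$, move to $+$ or $-$ with equal probability.
- From $+$, move to $\mathsf A$ with probability $\lambda$, and otherwise stay.
- From $-$, move to $\mathsf B$ with probability $\lambda$, and otherwise stay.

Let $\mu_0$ be uniform in $d$, with weights proportional to $\lambda,\lambda,1,1$ on $\mathsf A,\mathsf B,+,-$. It is stationary for $P_0$. At each step the context *restarts* from $\mu_0$ with probability $\lambda$, and otherwise follows $P_0$. Actions do not affect it.

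The context $(d,\mathsf A)$ is the single state $x^{(d)}$. Every other state carries a *tag* $\zeta\in\{\pm1\}$. After a restart the tag is a fair sign. On leaving $x^{(d)}$ without a restart it is the action just taken. Otherwise it is copied. States of type $\mathsf B$ also carry an index $j\in[q]$ and a sign $s$, both drawn uniformly on entry. The restarts make the MDP ergodic and give Assumption 1 with $\gamma=1-\lambda$.

**Features and rewards.** The feature vector consists of the indicator vector of the context, a vector $\psi\in\mathbb R^q$ and a scalar $\chi$:

| Context | $\psi$ | $\chi$ |
|---|---|---|
| $(d,\mathsf A)$ | $a\,u_d$ | $0$ |
| $(d,\pm)$ | $0$ | $\pm c_d\zeta$ |
| $(d,\mathsf B)$ | $s\lambda^{-1/4}\mathbf e_j$ | $-12Zs\lambda^{-1/4}(\ell_0+3n\zeta\ell_d)_j$ |

The reward is $r=\frac12+\beta\alpha^\top\psi$, which lies in $[0,1]$ once $\beta$ is small relative to $\lambda$. Let $\alpha(w)$ be the $\psi$-block of $w$ divided by $\beta$. Parts (a) and (b) follow directly.

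**Values.** Fix a policy. Let $g(d,\mathsf A)=\Delta_dp_d$, and let $g=0$ on other contexts. Then
$$Q_\pi=\beta\big(\alpha^\top\psi+v(o)\big),\qquad v=-\mu_0g+\sum_{t\ge1}(1-\lambda)^t(P_0^tg-\mu_0g),$$
which proves Assumption 2. Since $\mu_0g=O(\lambda)$ and $P_0^tg=O(\lambda)$ for $t\ge1$, we have $v=O(1)$.

Moreover, $v=-\mu_0g+(1-\lambda)P_0(g+v)$. It follows that $v(d,\mathsf A)=v(d,\mathsf B)$ and
$$v(d,+)-v(d,-)=\frac{1-\lambda}{2-\lambda}\Delta_dp_d.\tag{7}$$

**Tags.** For fixed $d$, the stationary conditional means of the tag satisfy
$$m_\pm=(1-\lambda)\Big[(1-\lambda)m_\pm+\frac\lambda2(p_d+m_{\mathsf B})\Big],\qquad m_{\mathsf B}=(1-\lambda)m_-.$$
Hence $m_\pm=\vartheta p_d$, where $\vartheta=(1-\lambda)/(3-\lambda^2)$.

**The pooled fit.** Draw $i$ uniformly from $[k]$ and then $(x,a)\sim\nu_{\pi_i}$. The context is independent of $i$. Write the $\psi$- and $\chi$-weights as $\beta(\alpha+h)$ and $\beta\theta$.

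Optimizing the weights of the context indicators replaces each conditional second moment by a conditional variance. Up to scaling and an additive constant, the pooled loss becomes
$$\sum_{d,\pm}\mathrm{Var}\big(\pm\theta c_d\zeta-v_i(d,\pm)\big)+\frac{\sqrt\lambda}q\sum_d\mathbb E\big\|h-12Z\theta(\ell_0+3n\zeta\ell_d)\big\|_2^2+\lambda\sum_d\mathrm{Var}\big(a\,u_d^\top h-v_i(d,\mathsf A)\big).$$
Each term is conditional on its context. In the middle term, the fresh sign $s$ removes all covariance with $v_i$.

By (7) and the tag means, the normal equations are
$$\begin{aligned}
2\theta\sum_dc_d^2(1-\vartheta^2\bar p_{k,d}^2)&=\vartheta\,\frac{1-\lambda}{2-\lambda}\,\frac{W_k}k+O(\sqrt\lambda)(\|h\|_2+|\theta|),\\
h-12Z\theta\,\ell\big(3(1-\lambda)\vartheta\bar p_k\big)&=O(\sqrt\lambda)(1+\|h\|_2).
\end{aligned}$$
As $\lambda\to0$, we have $\vartheta\to1/3$. The coefficients of this linear system converge uniformly to those of a triangular system with uniformly bounded inverse. The limiting solution is
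$$h=\kappa_k\frac{W_k}k\ell(\bar p_k),\qquad\kappa_k=\frac Z{\sum_dc_d^2(1-\bar p_{k,d}^2/9)}\in[1,9/8].$$
Taking $\lambda$ small proves (c).

For $k=1$, nonsingularity of the system shows that $M_\pi$ is positive definite. Since $M_\pi$ is a continuous function of $p(\pi)\in[-1,1]^n$, Assumption 3 follows by compactness. ∎

## Appendix B: Proof of Lemma 2

Here $|\cdot|$ is the Euclidean norm. Define
$$\Psi(z)=\frac13\sum_{d\le3}u_d\tanh(u_d^\top z).$$
This map is 1-Lipschitz, and $y_{k+1}=\Psi(z_k+\eta ke_k)$.

**A geometric fact.** *If the angle from $S$ to $z$ lies in $[40^\circ,50^\circ]$, then the components of $\Psi(z)$ along $S$ and perpendicular to $S$ are both at least $\min(1,|z|)/30$.*

To see this, note that $\Psi$ is the gradient of the convex function $\frac13\sum_d\log\cosh(u_d^\top z)$. That function is invariant under the six reflections of the hexagon $\{\pm u_d\}$. Apply monotonicity of the gradient to $z$ and its mirror image. This shows that $z$ and $\Psi(z)$ are never on opposite sides of a mirror line. The mirror lines are $30^\circ$ apart, so the angle from $S$ to $\Psi(z)$ lies in $[10^\circ,80^\circ]$.

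Also, $|u_d^\top z|\ge\frac{\sqrt3}2|z|$ for some $d$. Therefore
$$|\Psi(z)|\ge\frac{z^\top\Psi(z)}{|z|}\ge\frac{\sqrt3}6\tanh\Big(\frac{\sqrt3}2|z|\Big)\ge\frac15\min(1,|z|).$$
Since $\sin10^\circ>1/6$, the fact follows.

We will also use the update formula for a sum of squared deviations. With $\bar y_k=\frac1k\sum_{i\le k}y_i$,
$$W_{k+1}-W_k=\frac k{k+1}\sum_{d\in I}(p_{k+1,d}-\bar p_{k,d})^2\ge\frac32|y_{k+1}-\bar y_k|^2.\tag{8}$$

Define the times
$$k_1=\lceil6/\eta\rceil,\quad k_2=\lceil4/(\eta a_0)\rceil,\quad k_3=\lceil15\eta k_2(k_2+1)\rceil,\quad k_4=2k_3.$$
Let $C_1$ be an absolute upper bound on $\eta k_4$, and let $\xi=\min\{10^{-7},1/(120C_1^2)\}$.

**Step 1: decision 4 moves $S_k$ away from zero.** Put $f_k=1-p_{k,4}\in(0,1]$. From (4),
$$e^{-3\eta k}\le f_{k+1}\le2e^{-\eta k}.$$
Comparison with integrals gives
$$\eta\sum_{i\le k_1}f_i\ge0.33,\qquad\eta\sum_{i>k_1}f_i\le0.02,\qquad\eta\sum_{i\ge1}f_i\le3.$$

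We claim that $|p_{k,d}|\le14a_0$ for $d\in I$ and $k\le k_1$. For $d=5$ this follows from $\eta k_1\le7$. For $d\le3$ use induction. The hypothesis gives $W_k/k\le4(14a_0)^2$, and $|S_k|\le2k$. Hence $|z_k|\le112(14a_0)^2\le7a_0$, and so $|p_{k+1,d}|\le7a_0+7\xi\le14a_0$.

Consequently $\eta|S_{k_1}|\ge0.33-98a_0\ge0.32$.

**Step 2: decision 5 supplies variance.** We have $p_{k+1,5}\le0.5$ for $0\le k\le1/(4\eta a_0)$, and $p_{k+1,5}\ge0.9$ for $k\ge3/(\eta a_0)$. Among the first $k_2$ phases there are thus at least $1/(4\eta a_0)$ disjoint pairs whose values differ by at least $0.4$. Each pair contributes at least $0.08$ to $W_{k_2}$. Since $W_k$ is nondecreasing, $\eta W_k\ge60$ for $k\ge k_2$. Therefore
$$|z_k|\ge60|S_k|/k\qquad(k\ge k_2).\tag{9}$$

**Step 3: $|S_k|$ reaches linear size.** The geometric fact and the Lipschitz property give
$$|S_{k+1}|\ge|S_k|+\tfrac1{30}\min(1,|z_k|)-f_{k+1}-\eta k\xi.$$
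From $k_1$ to $k_4$, the subtracted terms sum to at most $(0.02+C_1^2\xi)/\eta\le0.03/\eta$. So for $k_2\le k\le k_4$,
$$|S_k|\ge U_k:=\frac1{4\eta}+\frac1{30}\sum_{j=k_2}^{k-1}\min(1,|z_j|).$$
By (9), $U_{k+1}\ge U_k+\min\{1/30,\,2U_k/k\}$. The right side is increasing in $U_k$, so induction yields
$$U_k\ge\min\Big\{\frac k{60},\ \frac{k(k+1)}{4\eta k_2(k_2+1)}\Big\}.$$
In particular, $|S_{k_3}|\ge k_3/60$.

**Step 4: the motion persists.** We prove by induction that, for all $k\ge k_3$,
$$|S_k|\ge k/60,\qquad W_k\ge(k-k_3)/2400.\tag{10}$$
Assume (10) at time $k$. Then $|z_k|\ge1$ by (9). We claim that the components of $y_{k+1}$ along and perpendicular to $S_k$ are both at least $1/40$.

- If $k\le k_4$, they are at least $1/30-C_1\xi\ge1/40$, by the Lipschitz property.
- If $k>k_4$, then $W_k\ge k/4800$, so $|z_k|\ge\eta k/288000$ and $|\eta ke_k|\le|z_k|/20$. The perturbed vector has length at least $0.95$ and is rotated by less than $5^\circ$. The geometric fact applies to it and gives $0.95/30\ge1/40$.

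Since $\eta k\ge4\cdot10^4$, both $f_{k+1}$ and $|\bar y_k-S_k/k|\le3/(\eta k)$ are at most $1/120$. The parallel component therefore gives $|S_{k+1}|\ge|S_k|+1/60$. The perpendicular component gives $|y_{k+1}-\bar y_k|\ge1/60$, and so $W_{k+1}\ge W_k+1/2400$ by (8).

This proves (10). For $k\ge k_4$ it implies $W_k\ge k/4800$. ∎

## Appendix C: Sampling Error of Pooled Replay

Here constants may depend on the fixed MDP. Given the past, phase $i$ is a Markov chain with kernel $H_{\pi_i}$.

Suppose a function of its trajectory changes by at most $a$ when one state-action pair is changed. Two continuations of the chain can be coupled so that they differ after $j$ steps with probability at most $\gamma^j$. The Doob martingale of the function therefore has increments at most $a/(1-\gamma)$. By Azuma's inequality, the function is within $O(a\sqrt{\tau\log(2/\delta')})$ of its mean with probability $1-\delta'$.

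Apply this to $\widehat J_i$ and to the entries of
$$\frac1{\tau-b}\sum_t\phi_t\phi_t^\top\qquad\text{and}\qquad\frac1{\tau-b}\sum_t\phi_t\sum_{j=t}^{t+b}(r_j-J_{\pi_i}),$$
where $\phi_t=\phi(x_t,a_t)$. For these three statistics $a$ is $O(1/\tau)$, $O(1/\tau)$ and $O(b/\tau)$, respectively. Their means are within $O(1/\tau)$, $O(1/\tau)$ and $O(1/\tau+\gamma^b)$ of $J_{\pi_i}$, $M_{\pi_i}$ and $M_{\pi_i}w_{\pi_i}$. Replacing $J_{\pi_i}$ by $\widehat J_i$ in the last statistic costs $O(b|\widehat J_i-J_{\pi_i}|)$.

By a union bound, with probability $1-\delta$, all these errors in all phases are
$$O\big(b\sqrt{\log(2K/\delta)/\tau}+\gamma^b\big).$$
This is arbitrarily small for large $C_0$. The same bound holds for averages over phases. Since $\frac1k\sum_{i\le k}M_{\pi_i}\succeq\sigma^2I$, it also holds for $\|\widehat w_k-w_k^{\rm pool}\|_2$. ∎

## Appendix D: Proof of Theorem 3

Inputs lie in $\{\pm1\}^D$, with coordinates $z_0,\dots,z_{D-1}$. Labels are $\pm1$ with mean $f_i(z)$. Let $\mathbb E_0$ denote expectation under independent uniform inputs and labels. Every linear function whose coefficients have $\ell_1$ norm at most $1/2$ belongs to $\mathcal F_D$. It suffices to prove each term separately.

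**The term $m^{-1/2}$.** Fix $\theta\in\{\pm1\}$. Independently in each phase, draw a uniform $m$-subset $I$ of $\{1,\dots,D-1\}$. Put
$$\zeta_I=\frac1m\sum_{l\in I}z_l,\qquad a=\tfrac12\mathbb E_0|\zeta_I|\ge c/\sqrt m.$$
Use the input density $1+\frac\theta2z_0\,\mathrm{sign}(\zeta_I)$ and the function $f=\frac14(\theta az_0-\zeta_I)$. The densities lie in $[1/2,3/2]$, so $C=3$ is valid.

The likelihood ratio of one observation is
$$L_I=\big(1+\tfrac\theta2z_0\,\mathrm{sign}(\zeta_I)\big)\big(1+Rf(z)\big)\in[1/4,9/4].$$
The choice of $a$ gives $\mathbb E_0[L_I|z_0,R]=1$. Given $(z_0,R)$, the ratio $L_I$ is a symmetric function of $(z_l)_{l\in I}$ with variance at most one.

Suppose $|I\cap I'|=j$. Among the subsets of $I$ of any fixed positive size, a fraction at most $j/m$ lies in $I\cap I'$. The Fourier expansion therefore gives $\mathbb E_0[L_IL_{I'}]\le1+j/m$.

The likelihood ratio of a whole phase, averaged over $I$, thus has second moment at most
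$$\mathbb E\,e^{|I\cap I'|}\le\exp\big(2m^2/(D-1)\big).$$
Here we bounded the hypergeometric moment generating function by the binomial one. Over $K$ phases, the $\chi^2$ divergence from the uniform law is at most $e^{1/20}-1$, for either value of $\theta$. The two laws of the data are therefore within total variation $1/4$.

On the other hand, $\mathbb E_0[z_0\bar f_K]=\theta a/4$, and
$$\|\hat f-\bar f_K\|_{\nu_1}\ge\tfrac12\big|\mathbb E_0[z_0\hat f]-\theta a/4\big|.$$
For uniform $\theta$, the error is thus at least $a/8$ with probability at least $3/8$. Some fixed $\theta$ and fixed sets attain at least the average error.

**The term $(Km)^{-1/4}$.** Let all inputs be uniform, and put $q=\lceil\sqrt{Km}\rceil$. In every phase use $f_s=\frac1{4q}\sum_{l=1}^qs_lz_l$, where $s\in\{\pm1\}^q$.

Changing one sign changes the law of the data by at most $4/15$ in Kullback–Leibler divergence. By Assouad's lemma, any estimate $\hat s$ has expected Hamming error at least $cq$ for some $s$.

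Let $f_{\hat s}$ be the member of this family nearest to $\hat f$, and let $j\le q$ be its Hamming error. By Khintchine's inequality,
$$2\|\hat f-f_s\|_{\nu_1}\ge\|f_{\hat s}-f_s\|_{\nu_1}\ge c\sqrt j/q\ge cj/q^{3/2}.$$
Taking expectations gives $c/\sqrt q\ge c(Km)^{-1/4}$. ∎

## Appendix E: Sufficient Conditions for Assumptions 4 and 5

Fix $\pi$. Put $g=J_*-J_\pi$ and $\Delta(x)=\max_aQ_*(x,a)-Q_*(x,\pi)\ge0$. Let $D$ be $Q_*-Q_\pi$, centered under $\nu_\pi$. Subtracting the two Bellman equations gives
$$D=P\Delta-g+H_\pi D,\qquad\mathbb E_{\mu_\pi}\Delta=g.\tag{11}$$

**Bounded transition densities.** If $P(\cdot|x,a)\le C\mu_\pi$, then $0\le P\Delta\le Cg$. So (11) gives $\mathrm{sp}(D)\le Cg+\gamma\,\mathrm{sp}(D)$. Assumption 5 holds with $L=C/(1-\gamma)$.

**Linear features.** Under Assumptions 1–3, the weights $w_\pi$ lie in a Euclidean ball. Let $\mathcal F$ be the corresponding class. For $f=w^\top\phi$,
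$$\sigma^2\|w\|_2^2\le\mathbb E_{\nu_\pi}f^2\le C_\Phi\|w\|_2\|f\|_{\nu_\pi}.$$
Hence $\|f\|_\infty\le C\|f\|_{\nu_\pi}$ with $C=C_\Phi^2/\sigma^2$, which gives Assumption 4.

If the features span the constants, this inequality also applies to $D$. Iterating (11) $n$ times gives
$$\|D\|_\infty\le C\|D\|_{\nu_\pi}\le C\big(2ng+2\gamma^n\|D\|_\infty\big).$$
For $n=\lceil\log(4C)/(1-\gamma)\rceil$ we obtain $\|D\|_\infty\le4Cng$. Assumption 5 therefore holds with $L=8Cn$. ∎
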